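# Learning to Play Stackelberg Games versus Unknown Rational Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated Stackelberg games in which an adversary chooses the follower's type, the type is revealed only after the leader has committed, and the map from types to utilities is unknown. Existing guarantees for unknown followers either require a smooth response, which excludes best responses in finite games, or degrade polynomially with the number of types. We assume regularity of the *utilities* and leave the response discontinuous. We propose an algorithm that explores by extrapolating from two strategies sampled by multiplicative weights. For utilities that are linear in the type, its regret is $\tilde O(T^{3/4})$ in games of any fixed size, with only logarithmic dependence on the number of types. The guarantee extends to kernel utilities and to boundedly rational followers. We also show that $3/4$ is the best exponent valid for all game sizes: for every $c>0$ there is a fixed size at which every algorithm has regret $\Omega(T^{3/4-c})$.

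## 1 Introduction

A defender who schedules patrols must commit before knowing which attacker will appear. Afterwards, the defender may learn the attacker's action and some descriptive features, but not the attacker's payoffs. The same features may never recur, so the defender must generalize across attackers.

Sessa, Bogunovic, Kamgarpour and Krause [14] formalized this problem. Their StackelUCB algorithm models the opponent's response as a kernel function of the learner's action and the opponent's type. Their guarantee for Stackelberg games requires the best response to be Lipschitz in the leader's mixed strategy. A follower with finitely many actions meets this requirement only if it ignores the leader. The standard case of a rational follower in a finite game is therefore not covered.

This case is harder because a valuable response can occupy a tiny region of the simplex. Against one type, the leader can find such a region by testing the vertices of the known best-response regions. Here those vertices depend on a type that the leader has not yet seen. Searching a grid makes the regret exponent approach one as the game grows. We show that the exponent need never exceed $3/4$, and that this limit is sharp.

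**Related work.** Optimal commitments against a *single* unknown follower are learned in [12, 13, 1], and an exponential dependence on the size of the game is unavoidable there [13]. Adversarial sequences of types with *known* utilities are treated in [2, 10], and with side information in [3]. Bollini et al. [4] allow unknown utilities with i.i.d. types. They rule out regret polynomial in the bit length of the payoffs when types are hidden. When types are revealed, they obtain $\tilde O(\sqrt T)$ regret multiplied by a polynomial in the number of types. For a single quantal follower in a Markov game, the bounds of [6] are exponential in the rationality parameter and those of [17] are polynomial. To our knowledge, no earlier bound handles unknown best responders and adversarial types at a cost logarithmic in the number of types.

Several tools are borrowed. Our pigeonhole and symmetry arguments adapt the inference-dimension method of Kane, Lovett, Moran and Zhang [11]. The extrapolation step resembles differential evolution [15]. We trade regret against estimation error as in [8], using tempered posteriors [16]. The quadratic lifting in our lower bound is related to Erickson's [7].

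**Contributions.**

- We give an exploration rule that tests every polyhedral partition of the simplex without knowing the partition, with an exponent that does not depend on the dimension.
- We obtain $\tilde O(T^{3/4})$ regret against adversarial sequences of best responders with unknown linear utilities. No margin or general-position assumption is needed.
- We extend the guarantee to kernel utilities and to quantal followers. For linear and squared-exponential kernels, the dependence on rationality is polylogarithmic.
- We prove that the exponent $3/4$ cannot be lowered, even for i.i.d. types with a known distribution.

## 2 Problem Setup

The leader has $n\ge2$ actions, and $\Delta\subset\mathbb R^n$ is its set of mixed strategies. The follower has $m\ge2$ actions and a type $\theta\in\Theta$. Their payoffs are
$$r(x,y)=\sum_i x_i r_{iy},\qquad U^\star(x,\theta,y)=\sum_i x_iU^\star_{iy}(\theta).$$
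The numbers $r_{iy}\in[0,1]$ are known and $U^\star$ is unknown. Round $t$ proceeds as follows.

1. The leader chooses a distribution $p_t$ on $\Delta$ and draws $x_t\sim p_t$.
2. A follower of type $\theta_t$ sees $x_t$ and plays $y_t$.
3. The leader earns $r(x_t,y_t)$ and observes $\theta_t$ and $y_t$.

The type may depend on $U^\star$, on $p_t$ and on the entire past, but not on the draw $x_t$.

Let $\mathrm{BR}_\tau(U,x,\theta)$ be the set of actions whose utility under $U$ is within $\tau$ of the maximum. A *best responder* plays in $\mathrm{BR}_0(U^\star,x,\theta)$. It breaks ties by a known rule: either by smallest index, or in the leader's favor and then by smallest index. A *quantal* follower plays $y$ with probability proportional to $\exp U^\star(x,\theta,y)$, so the scale of $U^\star$ measures its rationality.

Let $v^\star(x,\theta)$ be the leader's expected reward from $x$ against type $\theta$. The regret on a set $\mathcal X\subseteq\Delta$ is
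$$R(T)=\sup_{x\in\mathcal X}\sum_{t=1}^T v^\star(x,\theta_t)-\sum_{t=1}^T r(x_t,y_t).\tag{1}$$
We take $\mathcal X$ to be $\Delta$ or the grid $\mathcal D_N$ of strategies whose coordinates have a common denominator at most $N$. Note that $|\mathcal D_N|\le(N+1)^n$.

With unboundedly many best-responding types, the regret on $\Delta$ can be linear even for known utilities [2]. For that case we use the robust benchmark of [9]. The *robust regret* $R_\tau(T)$ replaces $v^\star$ in (1) by
$$v^\tau(x,\theta)=\min\{r(x,y):y\in \mathrm{BR}_\tau(U^\star,x,\theta)\}.$$

**Regularity assumptions.** The leader knows a class containing $U^\star$. In the *linear* class, $\Theta\subset\mathbb R^p$ and each $U^\star_{iy}$ is linear. In the *kernel* class, each $U^\star_{iy}$ has norm at most $B\ge1$ in the reproducing kernel Hilbert space $\mathcal H_k$ of a kernel with $k(\theta,\theta)\le1$.

The notation $\tilde O$ hides a factor $(nm\log\Xi)^{O(n)}$. Here $\Xi$ is $2$ plus the sum of those of $T,N,|\Theta|,M,B,1/\tau,1/\delta$ that are parameters of the statement.

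## 3 Proposed Approach

If the promising strategies are in convex position, a halfspace can contain any one of them and miss the rest. The response at one of them may then reveal nothing about the others. We therefore also play strategies outside their convex hull.

Let $s$ be the least positive integer with $2^s>(sN+1)^n$, so that $3\le s=O(n\log(nN))$. Given a distribution $\pi$ on $\mathcal D_N$, draw $x',x''\sim\pi$ independently and form
$$z=x'+2s\,(x'-x'').\tag{2}$$
If $z\notin\Delta$, replace it by $x'$. Let $q(\pi)$ be the law of the result. It is supported on $\mathcal D_{N^2}$.

Fix an integer $\ell\ge2$ and a list $F$ of at most $m^2$ affine functions. These will be the boundaries of the predicted response regions. Call $z$ *$F$-close* to $x$ if
$$|f(z)-f(x)|\le |f(x)|/\ell\qquad\text{for all }f\in F.$$
In particular, each $f$ then has the same sign at $z$ and at $x$. Define the *depth*
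$$\operatorname{dep}(x;\pi,F)=\inf_{h\text{ affine}}\ \Pr_{z\sim q(\pi)}\big[z\text{ is $F$-close to }x,\ h(z)\ge h(x)\big].$$
If the predicted response at $x$ is wrong, another action beats it on a whole halfspace containing $x$. The depth is thus a lower bound on the probability that exploration exposes the error.

**Lemma 1.** *Let $G=(21s^2\ell(m^2+n))^n$. For all $\pi$, $F$ and $\alpha>0$,*
$$\pi\{x:\operatorname{dep}(x;\pi,F)<\alpha\}\le G\sqrt\alpha.$$

The distribution $q(\pi)$ does not depend on $F$, so it can be sampled before the type is seen. The exponent $1/2$ arises because (2) uses two samples in every dimension. All proofs are in the supplementary material.

### 3.1 The StackelEx Algorithm

The algorithm keeps a distribution $\pi_t$ over strategies and a distribution $\rho_t$ over a set $W$ of follower models. Each model $w$ supplies a predicted reward $v_w(x,\theta)\in[0,1]$, a list $F_{w,\theta}$, and a score $L_w(x,\theta,y)\ge0$ for each observation.

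**Algorithm 1 (StackelEx).** *Input:* $N,\ell,W$ and parameters $\varepsilon,\alpha,\eta$. Let $\pi_1$ and $\rho_1$ be uniform on $\mathcal D_N$ and $W$. For $t=1,\dots,T$:

1. Play $x_t\sim p_t=(1-\varepsilon)\pi_t+\varepsilon q(\pi_t)$, and observe $\theta_t,y_t$.
2. For all $x\in\mathcal D_N$, with $\alpha/0=\infty$, compute
$$\tilde r_t(x)=\mathbb E_{w\sim\rho_t}\min\Big\{1,\ v_w(x,\theta_t)+\frac{\alpha}{\operatorname{dep}(x;\pi_t,F_{w,\theta_t})}\Big\}.$$
3. Update $\pi_{t+1}(x)\propto\pi_t(x)\exp(\eta\tilde r_t(x))$.
4. Update $\rho_{t+1}(dw)\propto L_w(x_t,\theta_t,y_t)\,\rho_t(dw)$.

The models and parameters for each result are specified in its proof. In the next theorem, Step 4 simply discards the models that mispredicted $y_t$.

**Theorem 2.** *Consider best responders. Suppose $U^\star$ lies in a known class whose members induce $\mathcal N<\infty$ distinct response functions on $\mathcal D_{N^2}\times\Theta$. For any $\delta\in(0,1)$, with probability at least $1-2\delta$, the regret of StackelEx on $\mathcal D_N$ satisfies*
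$$R(T)\le 8\sqrt G\,\big(1+\log(\mathcal N/\delta)\big)^{1/4}\,T^{3/4},$$
*where $G$ is as in Lemma 1 with $\ell=2$.*

For fixed $n$, the factor $G$ is polynomial in $m$ and $\log N$. A bandit algorithm on the same grid would pay $\sqrt{T|\mathcal D_N|}$.

The exponent comes from a simple balance. Exploration costs $\varepsilon T$. By Lemma 1, all but about an $\varepsilon$ fraction of strategies have depth about $\varepsilon^2$ or more. Errors at those strategies are exposed at rate $\varepsilon^3$, which gives regret of order $\varepsilon T+\varepsilon^{-3}\log\mathcal N$.

### 3.2 Linear Utilities

As in [14], let the type set be finite. It can be very large, for example all feature vectors of a given bit length.

**Corollary 3.** *Consider best responders with linear utilities and a known finite set $\Theta\subset\mathbb R^p$. With probability at least $1-2\delta$, the regret of StackelEx on $\mathcal D_N$ is*
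$$R(T)=\tilde O\big(p^{1/4}T^{3/4}\big).$$
*If ties favor the leader and all payoffs $U^\star_{iy}(\theta)$ are integers in $[-M,M]$, where $M\ge1$ is an integer, then taking $N=(2nM)^n$ gives the same bound on the whole simplex.*

The first statement allows arbitrary real coefficients. The second competes with the exact optimal commitment, even if its value is attained at a single point.

### 3.3 Kernel Utilities and Bounded Rationality

Now let $\Theta$ be arbitrary. Let $d(\xi)\ge1$ be the least dimension of a subspace of $\mathcal H_k$ that is within distance $\xi$ of every $k(\cdot,\theta)$. For the linear kernel, $d(\xi)\le p$. For the squared-exponential kernel on a bounded subset of $\mathbb R^p$, truncating the Taylor series gives $d(\xi)=O(\log^p(1/\xi))$.

**Theorem 4.** *Consider the kernel class and $\mathcal X=\Delta$. In each case below, StackelEx attains the stated bound with probability at least $1-3\delta$.*

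*(i) Against best responders, even with adversarial tie-breaking, and for any $\tau\in(0,1]$,*
$$R_\tau(T)=\tilde O\big(d(\xi)^{1/4}T^{3/4}\big),\qquad \xi=\tau/(32mBT^2).$$

*(ii) Against quantal followers,*
$$R(T)=\tilde O\big(d(\xi)^{1/4}T^{3/4}\big),\qquad \xi=\delta/(4BT).$$

For the two kernels above, these bounds are polylogarithmic in $B$ and $1/\tau$. The tolerance may therefore be any inverse polynomial in $T$, and the rationality any polynomial. Part (ii) addresses the bounded-rationality direction proposed in [14].

## 4 Lower Bound

StackelUCB achieves $\tilde O(\sqrt T)$ regret when the *response* is linear. This is impossible when the *utility* is linear.

**Theorem 5.** *Fix an integer $J\ge3$, and let $n=\binom{J+2}2$, $m=2J+4$ and $p=J^2+4J+5$. For all large $T$ there are a reward $r$, a known distribution on a finite set $\Theta\subset\mathbb Z^p$, and a family of linear utilities with the following property. Against i.i.d. best responders, every algorithm has*
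$$\mathbb E R(T)=\Omega_J\big(T^{3/4-3/(4J)}\big)$$
*for some member of the family. The payoffs and coefficients are integers. They, the type vectors, $|\Theta|$ and the comparator's denominator are all bounded by $T^{O(J)}$. The same lower bound holds for $R_{1/2}(T)$ and, after scaling the utilities by $O(\log T)$, for quantal followers.*

For fixed $J$, the upper bounds of Section 3 are $T^{3/4}\operatorname{polylog}T$ on these instances. None of them can therefore hold for all game sizes with a smaller exponent.

The construction hides one profitable strategy among many candidates. Testing the candidates one at a time is too slow. Strategies that test many candidates at once are punished, and they are informative for very few types.

## 5 Conclusions

A leader can learn to commit against adversarial sequences of unknown rational followers without any smoothness of their responses. For linear utilities, the supremum over game sizes of the optimal regret exponent is exactly $3/4$.

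The exact exponent for each fixed size remains open, as does the best dependence on $p$. Theorem 4 weakens for kernels whose $d(\xi)$ grows polynomially. Like the methods of [2, 14], StackelEx enumerates a large strategy set, and we do not claim computational efficiency.

# Supplementary Material

We extend affine functions on $\Delta$ to linear functions on $\mathbb R^n$. We use the standard fact that $H$ affine functions on $\mathbb R^j$ have at most $(2H+1)^j$ sign patterns in $\{-,0,+\}^H$.

## A Proof of Lemma 1

**A linear relation.** Take any $x_1,\dots,x_s\in\mathcal D_N$, with repeats allowed. By taking a multiple of its denominator, choose for each $x_i$ an integer $c_i\in(N/2,N]$ with $c_ix_i\in\mathbb Z^n$. The $2^s$ subset sums of these vectors lie in $\{0,\dots,sN\}^n$, so two of them coincide. Cancelling common terms gives disjoint sets $S^+,S^-$ with
$$\sum_{i\in S^+}c_ix_i=\sum_{i\in S^-}c_ix_i.\tag{3}$$
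Both sets are nonempty, because the vectors are nonnegative and nonzero.

**A linear function has few scales.** Given a linear $f$, let $a_1$ be its least positive value on $\mathcal D_N$, and let $a_{j+1}$ be its least value that is at least $3a_j$. Suppose $a_1,\dots,a_s$ all exist, and apply $f$ to the relation (3) for points attaining them. The term of largest index $j$ exceeds $Na_j/2$. All other terms sum to at most $Na_j\sum_{u\ge1}3^{-u}=Na_j/2$, a contradiction.

Hence the positive values of $f$ lie in at most $s-1$ disjoint intervals $[a,3a)$. The same holds for $-f$.

**Cells.** Let $F'$ consist of $F$ and the $n$ coordinate functions. For each $f\in F'$, cut each of these intervals into $5s\ell$ equal pieces, and treat $\{0\}$ as one more piece. Put two grid points in the same *cell* if every $f\in F'$ maps them to the same piece.

The pieces have at most $H=10s^2\ell(m^2+n)$ endpoints in total. By the sign-pattern bound, there are at most $(2H+1)^{n-1}\le G/s^{3/2}$ cells.

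Let $x,x',x''$ lie in one cell, and define $z$ by (2). For $f\in F'$, the relevant piece has length at most $2|f(x)|/(5s\ell)$. Therefore
$$|f(z)-f(x)|\le(2s+1)\frac{2|f(x)|}{5s\ell}\le\frac{|f(x)|}{\ell}.$$
Applied to the coordinate functions, this shows that $z\in\Delta$. It also shows that $z$ is $F$-close to $x$.

**One point is always covered.** Take any $x_1,\dots,x_s\in\mathcal D_N$ and any linear $h_1,\dots,h_s$. We claim that there are distinct indices $i,j,j'$ with
$$h_i\big(x_j+2s(x_j-x_{j'})\big)\ge h_i(x_i).\tag{4}$$
Choose $i\in S^+$ in (3). Among the other indices, choose distinct $j$ and $j'$ that respectively maximize and minimize $h_i(x_\cdot)$. Summing the coordinates in (3) shows that both sides have the same total weight $C\le sN$. Applying $h_i$ gives
$$c_ih_i(x_i)\le C\,h_i(x_j)-(C-c_i)\,h_i(x_{j'}).$$
Since $(C-c_i)/c_i\le2s$ and $h_i(x_j)\ge h_i(x_{j'})$, this proves (4).

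**Averaging.** Let $P$ be the set of points of depth less than $\alpha$ in one cell, and suppose $\pi(P)>0$. For each $x\in P$, fix a function $h_x$ that witnesses this bound on its depth.

Draw $s$ independent points from $\pi$ conditioned on $P$, each with its witness. Some ordered triple always satisfies (4). By symmetry, a fixed triple does so with probability at least $s^{-3}$. Hence there is an $x\in P$ such that two further independent draws from this conditional law give $h_x(z)\ge h_x(x)$ with probability at least $s^{-3}$.

Every such $z$ lies in $\Delta$ and is $F$-close to $x$. It follows that $\pi(P)^2s^{-3}<\alpha$. Summing the bound $\pi(P)\le s^{3/2}\sqrt\alpha$ over the cells proves the lemma. ∎

## B A General Regret Bound

Let $\mathbb E_t$ condition on the past and on $\theta_t$. Below, $z$ ranges over $\mathcal D_{N^2}$.

**Lemma 6.** *Let $v^\star$ be any benchmark with values in $[0,1]$. Let $\kappa\ge1$ and $\mathcal E\ge1+\log(1/\delta)$. Suppose there are numbers $\chi_t(w,z)\ge0$, determined by the past and $\theta_t$, with the following properties.*

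*(C1) For all $w$ and $z$,*
$$v_w(z,\theta_t)-\mathbb E_t[r(z,y_t)\mid x_t=z]\le\kappa\sqrt{\chi_t(w,z)}.$$

*(C2) For each $w$ and $x\in\mathcal D_N$ there is an affine $h$ such that*
$$v^\star(x,\theta_t)-v_w(x,\theta_t)\le\kappa\sqrt{\chi_t(w,z)}+1/T$$
*whenever $z$ is $F_{w,\theta_t}$-close to $x$ and $h(z)\ge h(x)$.*

*(C3) With probability at least $1-\delta$, we have $\sum_tI_t\le\mathcal E$, where $I_t=\mathbb E_{w\sim\rho_t,\,z\sim p_t}\chi_t(w,z)$.*

*Set $\varepsilon=\min\{1,(\kappa^2G^2\mathcal E/T)^{1/4}\}$, $\alpha=(\varepsilon/G)^2$ and $\eta=\sqrt{8\log|\mathcal D_N|/T}$. Then, with probability at least $1-2\delta$, the regret on $\mathcal D_N$ is at most $8\sqrt{\kappa G}\,\mathcal E^{1/4}T^{3/4}$.*

*Proof.* The claim is trivial if $\varepsilon=1$, so assume $\varepsilon<1$.

Fix $t,w,x$. Let $u=\operatorname{dep}(x;\pi_t,F_{w,\theta_t})$ and $I=\mathbb E_{z\sim p_t}\chi_t(w,z)$, and put $g=v^\star(x,\theta_t)-v_w(x,\theta_t)-1/T$. If $g>0$, then (C2) gives $I\ge\varepsilon ug^2/\kappa^2$. By the AM–GM inequality, in all cases
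$$g\le\frac\alpha u+\frac{\kappa^2I}{4\alpha\varepsilon}.$$
We use $v^\star\le1$, average over $w$, and sum over $t$. On the event in (C3), for all $x$ simultaneously,
$$\sum_tv^\star(x,\theta_t)\le\sum_t\tilde r_t(x)+\frac{\kappa^2\mathcal E}{4\alpha\varepsilon}+1=\sum_t\tilde r_t(x)+\frac{\varepsilon T}4+1.$$

For any reward sequence in $[0,1]$, multiplicative weights with this $\eta$ satisfies [5, Theorem 2.2]
$$\sum_t\tilde r_t(x)\le\sum_t\mathbb E_{\pi_t}\tilde r_t+\sqrt{\tfrac12T\log|\mathcal D_N|}.$$
By Lemma 1, for every $w$,
$$\mathbb E_{\pi_t}\min\{1,\alpha/\operatorname{dep}\}=\int_0^1\pi_t(\operatorname{dep}<\alpha/u)\,du\le2G\sqrt\alpha=2\varepsilon.$$
Replacing $\pi_t$ by $p_t$ changes the mean of $v_w$ by at most $\varepsilon$. Thus (C1) and Jensen's inequality give
$$\mathbb E_{\pi_t}\tilde r_t\le\mathbb E_t\,r(x_t,y_t)+3\varepsilon+\kappa\sqrt{I_t}.$$
By the Cauchy–Schwarz and Hoeffding–Azuma inequalities, with probability at least $1-2\delta$,
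$$R(T)\le\tfrac{13}4\varepsilon T+1+\sqrt{\tfrac12T\log|\mathcal D_N|}+\kappa\sqrt{T\mathcal E}+\sqrt{\tfrac12T\log(1/\delta)}.$$
Since $\log|\mathcal D_N|\le s\le G$, each of the last four terms is at most $\kappa G\sqrt{T\mathcal E}=\varepsilon^2T\le\varepsilon T$. ∎

**Verifying (C3).** Suppose a positive process satisfies $Z_1=1$, $Z_{T+1}\ge Z_{\min}$ and $\mathbb E_tZ_{t+1}\le(1-I'_t)Z_t$, where $I'_t$ is determined by the past and $\theta_t$. Then $Z_{t+1}\exp(\sum_{u\le t}I'_u)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_tI'_t\le\log(1/Z_{\min})+\log(1/\delta).\tag{5}$$

In particular, let $W$ be a finite set of response laws $P_w$ that contains the true law $P^\star$. Take
$$L_w=\sqrt{P_w(y\mid x,\theta)},\qquad\chi_t(w,z)=1-\sum_y\sqrt{P_w(y\mid z,\theta_t)\,P^\star(y\mid z,\theta_t)}.\tag{6}$$
The process
$$Z_t=\frac1{|W|}\sum_w\prod_{u<t}\sqrt{\frac{P_w(y_u\mid x_u,\theta_u)}{P^\star(y_u\mid x_u,\theta_u)}}$$
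is at least $1/|W|$ and satisfies $\mathbb E_tZ_{t+1}=(1-I_t)Z_t$. So (C3) holds with $\mathcal E=1+\log(|W|/\delta)$.

## C Proofs of Theorem 2 and Corollary 3

**Theorem 2.** Let $W$ contain one utility $U_w$ for each response function $b_w$, and let $b^\star$ be the true response function. Set $v_w(x,\theta)=r(x,b_w(x,\theta))$. Let $F_{w,\theta}$ consist of the functions $U_w(\cdot,\theta,y)-U_w(\cdot,\theta,y')$ and $r(\cdot,y)-r(\cdot,y')$ for $y<y'$.

Use (6), so that $\chi_t(w,z)=\mathbf 1\{b_w(z,\theta_t)\ne b^\star(z,\theta_t)\}$. Then (C3) holds, and (C1) holds with $\kappa=1$.

For (C2), suppress $\theta_t$. There is nothing to prove unless $y=b_w(x)$ differs from $y^\star=b^\star(x)$. For small enough $\zeta>0$, the perturbed utility
$$\hat U(z,y')=U^\star(z,y')+\zeta\, r(z,y')-\zeta^2y'$$
has the unique maximizer $b^\star(z)$ at every point of the finite set $\mathcal D_{N^2}$. The middle term is omitted if ties are broken by index alone.

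Let $h=\hat U(\cdot,y^\star)-\hat U(\cdot,y)$, so that $h(x)>0$. If $z$ is close to $x$, then $b_w(z)=y$. If also $h(z)\ge h(x)$, then $b^\star(z)\ne y$. Hence $\chi_t(w,z)=1$, and Lemma 6 applies. ∎

**Corollary 3.** A linear utility has $nmp$ coefficients. Its response function on $\mathcal D_{N^2}\times\Theta$ is determined by the signs of $\binom m2|\mathcal D_{N^2}||\Theta|$ linear forms in these coefficients. Therefore
$$\log\mathcal N\le nmp\log\big(m^2(N^2+1)^n|\Theta|+1\big),$$
which proves the first claim.

For the second, fix $x^\circ\in\Delta$ and let $y_t^\circ$ be the response of type $\theta_t$ to it. Maximize $\sum_tr(x,y_t^\circ)$ over the polytope on which every $y_t^\circ$ is a best response of type $\theta_t$. The maximum is attained at a vertex. Since ties favor the leader, this vertex earns at least as much as $x^\circ$.

The vertex solves a nonsingular $n\times n$ integer system with entries of magnitude at most $2M$. By Cramer's rule, it has a common denominator at most $n!(2M)^n\le N$. ∎

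## D Proof of Theorem 4

Let $\phi(\theta)\in\mathbb R^{d(\xi)}$ be the projection of $k(\cdot,\theta)$ onto the approximating subspace, written in an orthonormal basis. Put $D=nm\,d(\xi)$. We may assume $D\le T$, since otherwise both bounds are trivial. For $w\in\mathbb R^D$, define
$$U_w(x,\theta,y)=B\sum_ix_i\langle w_{iy},\phi(\theta)\rangle,\qquad\|w\|=\max_{i,y}\|w_{iy}\|_2.$$
Projecting the functions $U^\star_{iy}/B$ gives a vector $w^\star$ with $\|w^\star\|\le1$ such that, everywhere,
$$|U_w-U^\star|\le B\xi+B\|w-w^\star\|.\tag{7}$$
Every $x\in\Delta$ is within $\ell_1$-distance $n/N$ of $\mathcal D_N$. Both $U^\star/B$ and $r$ are $1$-Lipschitz in $x$ for this distance. We again suppress the type.

### D.1 Best responders

Take $N=\lceil4nBT/\tau\rceil$ and $\ell=2$. If $x'$ is a grid point nearest to $x$, then $\mathrm{BR}_{\tau/2}(U^\star,x')\subseteq \mathrm{BR}_\tau(U^\star,x)$. Hence $v^{\tau/2}(x')\ge v^\tau(x)-1/T$, and it suffices to apply Lemma 6 with the benchmark $v^{\tau/2}$.

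Let $W=\{\|w\|\le2\}$ and $\zeta=4B\xi$. Define
$$v_w(x)=\min_{y\in \mathrm{BR}_\zeta(U_w,x)}r(x,y),\qquad L_w(x,y)=\mathbf 1\{y\in \mathrm{BR}_\zeta(U_w,x)\}.$$
Let $F_w$ consist of the functions $U_w(\cdot,y)-U_w(\cdot,y')+\zeta$ for $y\ne y'$. Closeness then preserves the set $\mathrm{BR}_\zeta(U_w,\cdot)$.

Call $w$ *wrong at $z$* if $\mathrm{BR}_\zeta(U_w,z)\not\subseteq \mathrm{BR}_{\tau/2}(U^\star,z)$. Let $\chi_t(w,z)$ be the conditional probability, given $x_t=z$, that $w$ is wrong at $z$ or $L_w(z,y_t)=0$. Then (C1) holds with $\kappa=1$.

For (C2), suppose $v^{\tau/2}(x)>v_w(x)$. Then there are $y\in \mathrm{BR}_\zeta(U_w,x)$ and $y^\star$ such that $h=U^\star(\cdot,y^\star)-U^\star(\cdot,y)$ satisfies $h(x)>\tau/2$. So $w$ is wrong at every close $z$ with $h(z)\ge h(x)$, and $\chi_t(w,z)=1$ there.

For (C3), note that $\rho_t$ is uniform on a convex set $V_t$. By (7), this set contains the ball of radius $\xi$ around $w^\star$. Therefore
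$$Z_t=\operatorname{vol}V_t/\operatorname{vol}V_1\ge(\xi/2)^D.$$

We now bound the mass of the models that survive round $t$ although they are wrong at $x_t$. Fix $y\notin \mathrm{BR}_{\tau/2}(U^\star,x_t)$, and let $g(w)=U_w(x_t,y_t)-U_w(x_t,y)$. A survivor with $y\in \mathrm{BR}_\zeta(U_w,x_t)$ has $|g(w)|\le\zeta$. On the other hand, (7) gives $g(w^\star)\ge\tau/4$.

Let $u=8\zeta/\tau=1/(mT^2)$. The map $w\mapsto(1-u)w+uw^\star$ sends $V_t\cap\{g\ge-\zeta\}$ into $V_t\cap\{g>\zeta\}$. Comparing volumes gives
$$\rho_t(|g|\le\zeta)\le1-(1-u)^D\le Du\le\frac1{mT}.$$
A union bound over $y$ yields $I_t\le\mathbb E_t[1-Z_{t+1}/Z_t]+1/T$. By (5) with $I_t'=I_t-1/T$, condition (C3) holds with $\mathcal E=1+D\log(2/\xi)+\log(1/\delta)$. Lemma 6 proves (i). ∎

### D.2 Quantal followers

If two utility vectors differ by at most $u$ in each coordinate, the ratios of their quantal probabilities are at least $e^{-2u}$. The two laws are therefore within $2u$ in total variation. So $v^\star$ is $3B$-Lipschitz, and restricting to the grid with $N=\lceil3nBT\rceil$ costs at most $1$.

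Let $W$ be a $\xi$-net of $\{\|w\|\le1\}$ with at most $(3/\xi)^D$ points. By (7), the response law of one model is everywhere within $4B\xi=\delta/T$ of the true law. Couple the true game with the game against this model. The runs coincide with probability at least $1-\delta$, and their benchmarks then differ by at most $1$. We may thus assume that the true law belongs to $W$.

Use (6). Let $v_w$ be the expected reward under $P_w$, let $F_w$ consist of the pairwise utility differences, and put $\ell=\lceil\log(4mT)\rceil$. Write $\mathrm{TV}(z)$ for the total variation distance between $P_w(\cdot\mid z)$ and $P^\star(\cdot\mid z)$. The standard inequality $\mathrm{TV}\le\sqrt{2\chi_t}$ gives (C1), and (C3) was shown in Section B. It remains to prove (C2).

Fix $w$ and $x$, and let $y_0$ maximize $U_w(x,\cdot)$. This action remains a maximizer at every close $z$. Define
$$f_y=U_w(\cdot,y)-U_w(\cdot,y_0),\qquad g_y=U^\star(\cdot,y)-U^\star(\cdot,y_0),$$
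$$\psi=\min\Big\{1,\ \max_y|e^{g_y}-e^{f_y}|\Big\}.$$
At every point close to $x$, including $x$ itself, we claim that
$$\psi/(4m)\le \mathrm{TV}\le m\psi.\tag{8}$$

For the upper bound, the two laws are the normalizations of the vectors $(e^{f_y})$ and $(e^{g_y})$, whose sums are at least one. Hence $\mathrm{TV}\le\min\{1,\sum_y|e^{g_y}-e^{f_y}|\}$.

The lower bound is trivial if $\mathrm{TV}\ge1/(2m)$. Otherwise $P^\star(y_0)\ge1/(2m)$, because $P_w(y_0)\ge1/m$. Since $f_y\le0$,
$$|e^{g_y}-e^{f_y}|=\frac{\big|P^\star(y)-P_w(y)+e^{f_y}\big(P_w(y_0)-P^\star(y_0)\big)\big|}{P^\star(y_0)}\le4m\,\mathrm{TV}.$$

Now let $y$ attain the maximum in $\psi(x)$, and drop the subscript. There are two cases.

- If $f(x)\ge-\ell$, choose $h=\pm(g-f)$ so that $h(x)\ge0$. At a close $z$ with $h(z)\ge h(x)$, we have $e^{f(z)}\ge e^{f(x)-1}$, and $|e^{g-f}-1|$ is at least its value at $x$. Hence $\psi(x)\le e\,\psi(z)$.
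- If $f(x)<-\ell$, choose $h=g$. At a close $z$ with $h(z)\ge h(x)$, we have $f(z)\le1-\ell$ and $e^{g(z)}\ge e^{g(x)}$. Hence $\psi(x)\le\psi(z)+4e^{-\ell}$.

In both cases, (8) gives
$$v^\star(x)-v_w(x)\le \mathrm{TV}(x)\le4em^2\,\mathrm{TV}(z)+1/T.$$
So (C2) holds with $\kappa=16m^2$, and Lemma 6 proves (ii). ∎

## E Proof of Theorem 5

Write $[j]=\{1,\dots,j\}$, and set
$$A=\lceil(8T)^{1/4}\rceil,\qquad Q=\lceil A^{3/J}\rceil,\qquad\Lambda=A^{4J+5},\qquad\mu=\frac1{JAQ}.$$
Then $Q\le A$ and $Q^J\ge A^3$. Take $T$ large enough that $A\ge34n$ and $\mu T\ge32$.

**The game.** Index the leader's actions by the pairs $0\le i\le j\le J$. Associate with $x\in\Delta$ the symmetric matrix $X$ with $X_{00}=1$ and $X_{ij}=nQ^2x_{ij}$ for all other pairs.

For $a\in[Q]^J$, write $\bar a=(1,a)$. There is a strategy $x^a\in\mathcal D_{nQ^2}$ whose matrix is $\bar a\bar a^\top$. Define the affine function
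$$h_a(x)=\sum_{i=1}^J\big(X_{ii}-2a_iX_{0i}+a_i^2\big).$$
It satisfies $h_a(x^{a'})=\|a-a'\|_2^2$ and $h_a\ge-2nQ^3$.

The secret $a$ is uniform on $[Q]^J$. Each type is, with equal probability, a *probe* or a *guard*.

- A probe is a vector $\omega\in\mathbb Z^{J+1}$ with independent coordinates. Here $-\omega_0$ is uniform on $[JAQ]$, and the other coordinates are uniform on $[A]$. Thus $\langle\omega,\bar a\rangle=0$ with probability exactly $\mu$.
- A guard is a uniform vector $a'\in[Q]^J$.

The payoffs are as follows.

| Follower action | Leader's reward | Utility of probe $\omega$ | Utility of guard $a'$ |
|---|---|---|---|
| $(i,\pm)$ for $0\le i\le J$ | $1/2$ | $\pm\Lambda(X\omega)_i$ | $0$ |
| help | $1$ | $1-16h_a(x)-\Lambda\langle\omega,\bar a\rangle^2$ | $-1$ |
| punish | $0$ | $-1$ | $3-16h_{a'}(x)$ |

Encode a probe as $(1,\omega,\omega\omega^\top;0,0,0)$ and a guard as $(0,0,0;1,a',\|a'\|_2^2)$. The utilities are linear in these $p$ features, and all the size bounds in the theorem hold.

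To cover both follower models, we let the follower maximize its utility plus random shocks in $(-1/2,1/2)$, drawn independently of everything else. Zero shocks give best responses.

A guard never helps. If a probe helps, comparison with the best action $(i,\pm)$ gives
$$16h_a(x)+\Lambda\langle\omega,\bar a\rangle^2+\Lambda\|X\omega\|_\infty<2.$$
Since $2+32nQ^3\le A^4$ and $\langle\omega,\bar a\rangle$ is an integer, this implies
$$h_a(x)<\tfrac18,\qquad\langle\omega,\bar a\rangle=0,\qquad\|X\omega\|_\infty\le A^{-4J-1}.\tag{9}$$

Let $\sigma(x)$ be the fraction of vectors $a'\in[Q]^J$ with $h_{a'}(x)<1/8$. Every such guard punishes. So $x$ is punished with probability at least $\sigma(x)/2$.

**Detection is slow or costly.** We claim that, for every $x\in\Delta$,
$$\Pr_{a,\omega}[\text{(9) holds}]\le\sigma(x)A^{-3}+A^{-4}.\tag{10}$$
Let $\mathcal L\subseteq\mathbb R^{J+1}$ be the span of the probes that satisfy the last condition in (9). A random probe lies in any given subspace of codimension $j$ with probability at most $A^{-j}$. Indeed, on that subspace some $j$ coordinates are determined by the others.

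*Case 1: $\mathcal L$ has codimension at least two.* The secrets for which $\mathcal L\cap\bar a^\perp$ has codimension at least three contribute at most $\sigma(x)A^{-3}$. For any other secret, $\mathcal L$ has codimension exactly two and $\bar a\in\mathcal L^\perp$. These secrets lie on a line, so there are at most $Q$ of them. They contribute at most $Q^{1-J}A^{-2}\le A^{-4}$.

*Case 2: $\mathcal L$ has codimension at most one.* Let the columns of $\Omega$ be $J$ linearly independent probes that satisfy the last condition in (9). In operator norm, $\|\Omega\|\le A^4$ and $\|X\Omega\|\le A^{-4J}$. Integrality gives $\det(\Omega^\top\Omega)\ge1$, so the least singular value of $\Omega$ is at least $A^{-4(J-1)}$. The projection $\Pi$ onto its column space therefore satisfies $\|X\Pi\|\le A^{-4}$.

The symmetric matrix $X'=(I-\Pi)X(I-\Pi)$ has rank at most one, and $\|X-X'\|\le2A^{-4}$. In particular $X'_{00}\ge1-2A^{-4}>0$. Hence $X'=X'_{00}\,\bar c\,\bar c^\top$ for some $\bar c=(1,c)$ with $c\in\mathbb R^J$. With $e_0,\dots,e_J$ the standard basis,
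$$h_a(x)=\sum_{i=1}^J(e_i-a_ie_0)^\top X(e_i-a_ie_0)\ge(1-2A^{-4})\|a-c\|_2^2-\frac1A.$$
So $h_a(x)<1/8$ forces $\|a-c\|_2<1/2$, which holds for at most one secret. The probability of (9) is then at most $Q^{-J}\mu\le A^{-4}$. This proves (10).

**Regret.** Consider the *null game*, in which the help action is deleted. This game does not depend on $a$. Run the learner in both games with the same types, shocks and internal randomness. The two runs agree until the first help.

Let $x_t^0$ be the plays in the null game. Let $t^*$ be the first round at which $\sum_{u\le t}\sigma(x_u^0)\ge A^3/8$, or $T$ if there is none. Both $x_t^0$ and the event $\{t\le t^*\}$ are determined by data independent of $(a,\theta_t)$. By (10), the probability that help occurs by round $t^*$ is at most
$$(A^3/8+1)A^{-3}+TA^{-4}\le\tfrac12.$$
Hence, with probability at least $1/2$, the true run either contains no help or has $\Sigma:=\sum_t\sigma(x_t)\ge A^3/8$.

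Let $K$ count the probe rounds with $\langle\omega,\bar a\rangle=0$, and let $K'\le K$ count the helps that the learner receives. The strategy $x^a$ is helped in all $K$ of these rounds. It is punished only by the guard $a$, and otherwise earns $1/2$. Therefore
$$2\,\mathbb ER(T)\ge\mathbb E\big[K-K'+\Sigma/2\big]-\frac{T}{2Q^J}.$$

The variable $K$ is binomial with mean $\mu T/2$. By Chebyshev's inequality, $K\ge\mu T/4$ with probability at least $3/4$. So, with probability at least $1/4$, the nonnegative variable $K-K'+\Sigma/2$ is at least
$$\min\{\mu T/4,\ A^3/16\}=\mu T/4.$$
Since $T/(2Q^J)\le\mu T/32$, we obtain
$$\mathbb ER(T)\ge\frac{\mu T}{64}=\Omega_J\big(T^{3/4-3/(4J)}\big).$$
This holds on average over $a$, and hence for some $a$.

**The other two models.** At $x^a$, all actions within $1/2$ of the best give the leader the same reward. The bound therefore also holds for $R_{1/2}(T)$.

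Finally, multiply the utilities by $\lambda=\lceil2\log(2mT^2)\rceil$. The quantal response then maximizes the original utility plus independent standard Gumbel shocks divided by $\lambda$. The probability that any of the $mT$ shocks leaves $(-1/2,1/2)$ is at most $2mTe^{-\lambda/2}\le1/T$. Resetting such shocks to zero changes the expected total rewards of the learner and of $x^a$ by at most one each. Thus $\mathbb ER(T)\ge\mu T/64-2$ for quantal followers. ∎
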